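# How many raking steps can the weighted bootstrap follow?

Claude

*Autonomous unpublished manuscript*

## Abstract

Albertus and Berthet proved that raking a weighted bootstrap measure on a fixed number $N$ of partitions reproduces the law of the raking-ratio empirical process. For arbitrary partitions with cell probabilities bounded below, we show that the limit of this method is $N=n^{2/3}$, up to logarithmic factors. We construct $O(n^{2/3}\log^{10}n)$ two-cell partitions, depending on $n$, for which the raked bootstrap of a single indicator is inconsistent, for all bounded nonnegative weights of mean and variance one that are independent of the data. In this example exact auxiliary information inflates the random error without bound. Conversely, for $N\le n^{2/3}/\log^C n$, bounded VC-type classes and bounded, possibly data dependent weights, the raked process and its bootstrap replicates are strongly approximated by independent raked Brownian bridges plus a common deterministic bias. The bootstrap is then consistent, although the bias may diverge.

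*Keywords:* Weighted bootstrap, raking-ratio process, bootstrap inconsistency, strong approximation, products of projections.

*MSC Classification:* 62G09, 62G20, 60F17.

## 1 Introduction

### 1.1 The raked bootstrap

**Presentation.** Let $(X_i,Z_i)$, $i\le n$, be independent copies of $(X,Z)$, where $X$ has law $P$ and
$$\mathbb E(Z|X)=\operatorname{Var}(Z|X)=1,\qquad 0\le Z\le M_Z<\infty. \tag{1.1}$$
Write $\mathbb P_n=n^{-1}\sum\delta_{X_i}$ and $\mathbb P_n^*=\sum Z_i\delta_{X_i}/\sum Z_i$. To *rake* a measure $\mu$ on a finite partition, towards a target $\pi$, is to multiply it by $\pi(A)/\mu(A)$ on each cell $A$. The operation goes back to Deming and Stephan [7].

Given partitions $\mathcal A^{(1)},\dots,\mathcal A^{(N)}$, rake $\mathbb P_n$ on them successively towards $P$ to get $\mathbb P_n^{(N)}$. Rake $\mathbb P_n^*$ in the same way towards $\mathbb P_n$ to get $\mathbb P_n^{*(N)}$. The associated processes are
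$$\alpha_n^{(N)}=\sqrt n(\mathbb P_n^{(N)}-P),\qquad \alpha_n^{*(N)}=\sqrt n(\mathbb P_n^{*(N)}-\mathbb P_n).$$
They are set to zero if a denominator vanishes. Redrawing the weights independently given the sample produces replicates $\alpha_{n,(j)}^{*(N)}$. We write $\mathbb P^*,\mathbb E^*$ for conditioning on $X_1,\dots,X_n$.

Let $\Pi_kf=f-\mathbb E[f|\mathcal A^{(k)}]$ and $\phi f=\Pi_1\cdots\Pi_Nf$. The raked Brownian bridge is $\mathbb G^{(N)}(f)=\mathbb G(\phi f)$, where $\mathbb G$ is the $P$-Brownian bridge. Since $\phi$ is a contraction of $L_2(P)$, its variance never exceeds that of $\mathbb G$.

**Motivation.** For bounded $N$, Theorems 3.1 and 3.2 of Albertus and Berthet [3] couple $\alpha_n^{(N)}$ and its replicates with independent copies of $\mathbb G^{(N)}$. They allow a new partition at every step, as happens when many sources each report on one aspect of $P$. We ask how fast $N$ may grow with $n$ in that setting.

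### 1.2 A growing number of steps

**Known bounds.** The constants in [2] and [3] are exponential in $N$. For two alternating margins, Liu, Mehta, Pal and Harchaoui [11] expand the quadratic risk with a remainder of order $N^6n^{-3/2}$ up to logarithms, which allows $N$ up to about $n^{1/12}$.

**Estimating equations.** Raking solves a system of estimating equations of dimension comparable to $N$. In such systems a bias typically appears when the dimension reaches $\sqrt n$; see Portnoy [13]. Expansions up to dimension about $n^{2/3}$ are due to Mammen [12] for robust regression and its bootstrap, and to Lin, Su, Mou, Ding and Wainwright [10] for Z-estimators and the jackknife.

These are the closest antecedents of our positive result, but they do not cover it. In particular, [10] assumes dimension-free bounds on the estimating function and its derivatives. Here even the population Jacobian has norm of order $N$ when partitions nearly repeat. Nearly repeating partitions are also what produces our counterexample.

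**The mechanism.** A first stage of $N$ steps creates a bias of order $N/n$ in one margin. A sweep through about $\sqrt N$ nested cuts then transforms that bias almost without damping it. We sweep two independent variables up and down in turn. They are slightly dependent in the sample, so each cycle transfers a fraction of order $n^{-1/2}$ of the bias to the second margin. After $\sqrt N$ cycles the transfer is of order $N^{3/2}n^{-3/2}$, which exceeds the sampling error when $N\gg n^{2/3}$. Every bootstrap replicate inherits the dependence present in the sample.

The near absence of damping along slowly varying projections is a known phenomenon [1, 8], and the accumulation over cycles is analogous to a geometric phase [4].

**Organization.** Section 2 states the counterexample and the matching approximation. The counterexample is proved in Sections 3.1 to 3.3, and the approximation in Sections 3.4 to 3.7.

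## 2 Main results

### 2.1 The class $\mathcal F$ and the partitions

Write $L=\log n$, and $\|\cdot\|$ for the norm of $L_2(P)$. The partitions are deterministic and may depend on $n$. For a fixed $p>0$ we assume
$$P(A)\ge p\quad\text{for all }A\in\mathcal A^{(k)},\ k\le N. \tag{2.1}$$

**Hypothesis (VC).** *The class $\mathcal F$ is pointwise measurable and bounded by $1$. Its $L_2(Q)$ covering numbers at radius $x\le1$ are at most $c_0x^{-\nu_0}$, for every probability measure $Q$.*

### 2.2 Failure beyond $n^{2/3}$ steps

Let $\Phi$ be the standard normal distribution function.

**Theorem 2.1.** *Let $X=(S,T,U_1,U_2,\dots)$ have independent coordinates, with $S,T$ uniform on $[0,1]$ and $U_j$ uniform on $\{-1,1\}$. Let $f=1_{\{T>2/3\}}$. For large $n$ and any $N\ge3n^{2/3}L^{10}$ there are $N$ two-cell partitions satisfying (2.1) with $p=1/3$, and numbers $\lambda_n\asymp L^2$, with the following properties.*

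*For every $Z$ independent of $X$ that satisfies (1.1), and every fixed $b$,*
$$\lambda_n^{-1}\big(\alpha_n^{(N)}(f),\alpha_{n,(1)}^{*(N)}(f),\dots,\alpha_{n,(b)}^{*(N)}(f)\big)\xrightarrow{d}(W_0,W_0+W_1,\dots,W_0+W_b),$$
*where the $W_j$ are independent standard normal variables. Moreover,*
$$\sup_{x\in\mathbb R}\Big|\mathbb P^*\big(\alpha_n^{*(N)}(f)\le x\big)-\mathbb P\big(\alpha_n^{(N)}(f)\le x\big)\Big|\xrightarrow{d}2\Phi(|W_0|/2)-1 .$$

**Comments.** The last limit is positive almost surely, so the bootstrap is inconsistent. Two replicates have correlation $1/2$ in the limit, so no deterministic centering restores the independence found in [3]. Variance reduction also fails: $\operatorname{Var}\mathbb G^{(N)}(f)\le2/9$, whereas $\alpha_n^{(N)}(f)$ fluctuates on the scale $L^2$.

### 2.3 Strong approximation below $n^{2/3}$ steps

**Theorem 2.2.** *There is an absolute constant $C_0$ such that the following holds. Assume (1.1), (2.1), (VC) and*
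$$r_n:=L^{C_0}N^{3/4}n^{-1/2}\le1.$$
*Let $\theta>0$ and $n\ge n_0(\theta,p,M_Z,c_0,\nu_0)$. There is a deterministic function $B_n$, depending only on $n$, $P$ and the partitions, with $\|B_n\|\le C(p)N/\sqrt n$, such that with probability at least $1-n^{-\theta}$,*
$$\sup_{f\in\mathcal F}\Big|\alpha_n^{(N)}(f)-P(B_nf)-\frac1{\sqrt n}\sum_{i=1}^n\phi f(X_i)\Big|\le r_n,$$
$$\sup_{f\in\mathcal F}\Big|\alpha_n^{*(N)}(f)-P(B_nf)-\frac1{\sqrt n}\sum_{i=1}^n(Z_i-1)\phi f(X_i)\Big|\le r_n .$$

Write $\alpha^{*(N)}_{n,(0)}=\alpha_n^{(N)}$.

**Corollary 1.** *Under the assumptions of Theorem 2.2, with $n_0$ enlarged, let $b_n\le n^\theta$ and $w_n=r_n+n^{-c}$, for a suitable $c=c(\nu_0)>0$. One can construct the sample, the weights and independent copies $\mathbb G_0^{(N)},\dots,\mathbb G_{b_n}^{(N)}$ of $\mathbb G^{(N)}$ on one probability space so that*
$$\mathbb P\Big(\max_{0\le j\le b_n}\sup_{f\in\mathcal F}\big|\alpha^{*(N)}_{n,(j)}(f)-P(B_nf)-\mathbb G_j^{(N)}(f)\big|>w_n\Big)\le n^{-\theta}.$$
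*With probability at least $1-n^{-\theta}$, all ball measurable $1$-Lipschitz maps $\Psi:\ell^\infty(\mathcal F)\to[-1,1]$ satisfy*
$$|\mathbb E^*\Psi(\alpha_n^{*(N)})-\mathbb E\Psi(\alpha_n^{(N)})|\le3w_n .$$

**Comments.** Under these assumptions the bootstrap is consistent when $N=o(n^{2/3}L^{-4C_0/3})$. By Theorem 2.1 the exponent $2/3$ cannot be increased. We do not determine the optimal power of $L$. Lemma 1 below shows that the order $N/\sqrt n$ of the bias is attained. Hence the bootstrap remains valid in a range where the centered approximation by $\mathbb G^{(N)}$ can fail.

## 3 Proofs

We treat two experiments together. In the *original experiment*, $Z_i=1$ and the target is $\pi=P$. In the *bootstrap experiment*, the $Z_i$ satisfy (1.1) and $\pi=\mathbb P_n$. Both start from
$$\mu_0=n^{-1}\sum_i Z_i\delta_{X_i}.$$
Normalizing $\mu_0$ has no effect after the first step. Throughout, $n$ is large and constants may depend on $p$ and $M_Z$.

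### 3.1 Creation of a bias

Work in the model of Theorem 2.1. Let $\chi=1$ if $S>2/3$ and $\chi=-1$ otherwise, so that $\varrho:=P(\chi)=-1/3$. The *first stage* consists of $N_1$ pairs of steps. The $j$-th pair rakes on the value of $U_j$, then on the value of $U_j\chi$.

Call the result $Q=\sum w_i\delta_{X_i}$. The $w_i$ are measurable for the $\sigma$-field $\mathcal G$ generated by the weights $Z_i$ and the observed values of $\chi,U_1,U_2,\dots$.

**Lemma 1.** *Let $N_1\le2n^{2/3}L^{10}$. In both experiments, with probability tending to one,*
$$w_i=(1+O(n^{-1/7}))\frac{Z_i}n\ \text{ for all }i,\qquad Q(\chi)=\varrho-\frac{8N_1}{27n}(1+O(n^{-1/7}))+O\Big(\frac L{\sqrt n}\Big).$$

*Proof.* We may assume that the sample means of $\chi,Z,Z^2,Z\chi,Z^2\chi$ are within $L/\sqrt n$ of their expectations. Normalize $\mu_0$, and write the current measure as $\mu=n^{-1}\sum D_iZ_i\delta_{X_i}$, where $D_i$ is the accumulated multiplier. Suppose that $\max_i|\log D_i|\le n^{-1/7}$ before the $j$-th pair. Put
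$$m=\mu(\chi),\quad x=\mu(U_j),\quad y=\mu(U_j\chi),\quad x^*=x-\pi(U_j),\quad y^*=y-\pi(U_j\chi).$$
Then $m=\varrho+O(n^{-1/7})$. Given the weights, the values of $\chi$ and the earlier signs, the other four variables are Rademacher sums. They are bounded by $L/\sqrt n$ outside an event of probability $O(e^{-cL^2})$.

Raking on a sign $h$ multiplies $\mu$ by $1-(\mu h-\pi h)(h-\mu h)/(1-(\mu h)^2)$. Outside the exceptional event, two applications give
$$\Delta\log D_i=-x^*U_{ij}-(y^*-mx^*)U_{ij}\chi_i+O(L^2/n),$$
$$\Delta m=-x^*(y-mx)-(y^*-mx^*)(x-x^*)+m(y^*-mx^*)(y-mx^*)+O(L^3n^{-3/2}).$$
The first increment is $O(L/\sqrt n)$ and has conditional mean $O(L^2/n)$.

Up to $O(n^{-8/7})$, the conditional means of $x^{*2},x^*x,y^*y$ equal $1/n$, and those of $x^*y^*,x^*y,xy^*$ equal $\varrho/n$. In the bootstrap experiment this uses $\mathbb E(Z-1)^2=\mathbb EZ(Z-1)=1$. Thus $\Delta m=O(L^2/n)$ has conditional mean
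$$\varrho(1-\varrho^2)/n+O(n^{-8/7})=-8/(27n)+O(n^{-8/7}).$$

Stop at the first exceptional pair, discarding its increment, or when $\max_i|\log D_i|$ exceeds $n^{-1/7}$. Azuma's inequality and a union bound show that, with probability tending to one, up to that time
$$\max_i|\log D_i|\le CL^2\sqrt{N_1/n}=o(n^{-1/7}),$$
and the martingale part of $m$ is $O(L^3\sqrt{N_1}/n)=o(n^{-1/2})$. So with probability tending to one no stopping occurs, and the lemma follows. $\square$

### 3.2 Sweeps

Let $t_j=1/3+j/(3K)$ for $0\le j\le K$. Consider the intervals
$$I_0=[0,t_0],\qquad I_j=(t_{j-1},t_j]\quad(1\le j\le K),\qquad I_{K+1}=(t_K,1],$$
and let $p_j$ be their lengths. Functions that are constant on these intervals are identified with vectors, and $V(a)=\sum_j|a_{j+1}-a_j|$.

An *upward sweep* of a variable rakes on the cuts at $t_0,t_1,\dots,t_K$ in this order. A *downward sweep* uses the reverse order. For a marginal $\nu$ and its target $\pi$, both positive probability vectors on the intervals, define for $1\le j\le K$
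$$1+H_j^+(\nu)=\frac{\nu_{\ge j}/\nu_j}{\pi_{\ge j}/\pi_j},\qquad 1+H_j^-(\nu)=\frac{\nu_{\le j}/\nu_j}{\pi_{\le j}/\pi_j}.$$

**Lemma 2.** *Let an upward sweep transform $\nu$ into $\nu'=a\nu$. Then $\nu'_{K+1}=\pi_{K+1}$ and*
$$H_j^-(\nu')=(1-\pi_j/\pi_{\le j})\,H_j^+(\nu). \tag{3.1}$$
*Suppose that $\pi_j/p_j\in[1/2,2]$ for all $j$, and that $h=\max_j|H_j^+(\nu)|+|\nu_0-\pi_0|$ is small enough. Then $\log(a_1/a_0)=O(|\nu_0-\pi_0|)$ and*
$$\log\frac{a_{j+1}}{a_j}=-\frac{\pi_jH_j^+(\nu)}{\pi_{\le j}\pi_{>j}}(1+O(h)),\qquad1\le j\le K. \tag{3.2}$$
*Moreover $V(\log a)=O(h)$, and all $a_j$ and $\nu_j/\pi_j$ are $1+O(h)$. The mirror statements hold for a downward sweep.*

*Proof.* After the cut at $t_{j-1}$, the intervals to the left of $I_j$ have total mass $\pi_{<j}$. The others have all received the same multipliers, so $I_j$ has mass
$$\pi_{\ge j}\nu_j/\nu_{\ge j}=\pi_j/(1+H_j^+).$$
Later steps preserve the ratio of these two masses, which gives (3.1).

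The cut at $t_j$ is the only one that separates $I_j$ from $I_{j+1}$. With $d_j=\pi_jH_j^+/(1+H_j^+)$, it multiplies its left side by $\pi_{\le j}/(\pi_{\le j}-d_j)$ and its right side by $\pi_{>j}/(\pi_{>j}+d_j)$. This gives (3.2).

The multipliers are $1+O(|\nu_0-\pi_0|)$ at the first step and $1+O(h/K)$ at each other step. Every $I_j$ has mass $\pi_j(1+O(h))$ at some time during the sweep. The remaining claims follow. $\square$

### 3.3 Proof of Theorem 2.1

Set
$$K=\lceil n^{1/3}\rceil,\quad J=\lceil n^{1/3}L^{-8}\rceil,\quad N_1=\lceil n^{2/3}L^{10}\rceil,\quad\gamma=\frac{2N_1}{9n},\quad\sigma=L\sqrt{\frac Kn}.$$
Then
$$J\gamma\asymp L^2,\qquad J/K\asymp L^{-8},\qquad J\sigma\asymp L^{-7},\qquad\sigma\asymp\gamma L^{-9}. \tag{3.3}$$
After the first stage, repeat $J$ times the cycle
$$S\text{ upward},\quad T\text{ upward},\quad S\text{ downward},\quad T\text{ downward}.$$
This uses $2N_1+4J(K+1)\le3n^{2/3}L^{10}$ steps. To reach $N$ steps, repeat the last partition, which changes nothing.

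Step 1 measures the dependence between $S$ and $T$. Step 2 shows that the cycles are stable. Step 3 computes the transfer between the margins, and Step 4 concludes.

**Step 1.** Let $P^0=\mathbb E(Q|\mathcal G)$, viewed as a law for $(S,T)$, and let $\zeta=Q-P^0$. The law $P^0$ is a product with uniform $T$-marginal. By Lemma 1 its $S$-density is $1+O(\gamma)$ and is constant on each side of $2/3$. The jump at $2/3$ is $-3\gamma(1+O(n^{-1/7}))$.

Given $\mathcal G$, the pairs $(S_i,T_i)$ are independent and $w_i\le C/n$. By Bernstein's inequality, with probability tending to one all grid rectangles $R$ satisfy
$$|\zeta(R)|+|\pi(R)-P(R)|\le L\sqrt{P(R)/n}. \tag{3.4}$$
Until (3.10) we argue deterministically on this event and that of Lemma 1. In particular, both target marginals satisfy $\pi_j=p_j(1+O(\sigma))$.

During the cycles the current measure has the form $\mu=F(S)G(T)Q$. Suppose that $V(\log F)+V(\log G)\le L^{-3}$. We can then take $F,G=1+O(L^{-3})$. Writing $a^\circ=a-P(a)$, we claim that
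$$\operatorname{Cov}_\mu(a(S),c(T))=\zeta(a^\circ c^\circ)+O\big(V(a)V(c)L^{-2}/\sqrt n\big), \tag{3.5}$$
$$|\operatorname{Cov}_\mu(a(S),1_{I_j}(T))|\le CV(a)\sigma p_j, \tag{3.6}$$
and that (3.6) also holds with $S$ and $T$ exchanged.

Indeed, let $\tilde a=a-P^0(Fa)/P^0(F)$ and $\tilde c=c-P^0(Gc)/P^0(G)$. Since $P^0$ is a product,
$$\operatorname{Cov}_\mu(a,c)=\zeta(F\tilde a\,G\tilde c)-\zeta(F\tilde a\,G)\,\zeta(F\,G\tilde c).$$
Put $\|a\|_{BV}=\|a\|_\infty+V(a)$. Summation by parts in (3.4) gives
$$|\zeta(ac)|\le\|a\|_{BV}\|c\|_{BV}L/\sqrt n,\qquad|\zeta(a\,1_{I_j})|\le C\|a\|_{BV}\sigma p_j .$$
Now $\|F\tilde a-a^\circ\|_{BV}\le CV(a)L^{-3}$, and likewise for $c$, which proves (3.5). For $c=1_{I_j}$ the subtracted constant is $O(p_j)$, which proves (3.6).

**Step 2.** Between sweeps, let $H^S$ denote $H^+$ of the $S$-marginal if its next sweep is upward, and $H^-$ otherwise. Let $e^S$ be $|\nu_0-\pi_0|$ in the first case and $|\nu_{K+1}-\pi_{K+1}|$ in the second. Define $H^T,e^T$ likewise. After the last cycle both variables are in the first case. Initially,
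$$H_j^S=-\frac\gamma{1-t_j}+O(\sigma+\gamma n^{-1/7}),\qquad e^S=O(\gamma),\qquad\max_j|H_j^T|+e^T=O(\sigma).$$
We prove by induction that after every sweep
$$\begin{gathered}\max_j\Big|H_j^S+\frac\gamma{1-t_j}\Big|+e^S\le\gamma L^{-7},\qquad\max_j|H_j^T|+e^T\le L^3\sigma,\\ V(\log F)+V(\log G)\le L^{-3}.\end{gathered} \tag{3.7}$$

Define a step function $A$ by $A_0=A_1=0$ and $A_{j+1}-A_j=p_j/(t_j(1-t_j)^2)$ for $1\le j\le K$. Under (3.7), Lemma 2 shows that the multiplier $a$ of an $S$-sweep satisfies
$$V(\log a\mp\gamma A)+V(a\mp\gamma A)\le C\gamma L^{-7}, \tag{3.8}$$
with the upper sign for an upward sweep. For the very first sweep we only have $V(a)+V(\log a)\le C\gamma$. The multiplier of a $T$-sweep and its logarithm have variation $O(L^3\sigma)$.

A sweep with multiplier $a$ adds $\operatorname{Cov}_\mu(a,1_{I_j})$ to the mass of $I_j$ in the other margin. By (3.6), an $S$-sweep therefore changes $H^T$ and $e^T$ by $O(\gamma\sigma)$. A $T$-sweep changes $H^S$ and $e^S$ by $O(L^3\sigma^2)$. On its own margin, a sweep resets $e$ to zero and multiplies each $H_j$ by a number in $[1-C/K,1]$.

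Sum these effects over at most $J$ cycles. The terms $\pm\gamma A$ cancel in $\log F$. By (3.3), the three left sides of (3.7) are bounded respectively by
$$C(\sigma+\gamma n^{-1/7}+J\gamma/K+JL^3\sigma^2)=O(\gamma L^{-8}),$$
$$C(\sigma+J\gamma\sigma)=O(L^2\sigma),\qquad C(\gamma+J\gamma L^{-7}+JL^3\sigma)=O(L^{-4}).$$
Each bound gains a factor $L$, so the induction closes. By Lemma 2, the $T$-marginal always satisfies $\nu_j=p_j(1+O(L^3\sigma))$.

**Step 3.** For $c$ with $c_0=c_{K+1}=0$ and $V(c)\le1$, put
$$\mathcal I(c)=\sum_{j=1}^Kp_jc_jH_j^T,\qquad c_i^+=\sum_{j\le i}\frac{p_jc_j}{p_{\ge j}},\qquad c_i^-=\sum_{j\ge i}\frac{p_jc_j}{p_{\le j}}.$$
Note that $V(c^\pm)\le C$. Let $\mathcal I^*$ be the supremum of $|\mathcal I(c)|$ over these $c$. Linearizing $H^+$ shows that initially $\mathcal I(c)=(Q-\pi)(c^+-c)+O(\sigma^2)$. Hence initially $\mathcal I^*=O(L/\sqrt n)$.

During an upward $S$-sweep we have $H^T=H^+$, and $H_j^T$ changes by
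$$\frac{\operatorname{Cov}_\mu(a,1_{\{T>t_{j-1}\}})}{p_{\ge j}}-\frac{\operatorname{Cov}_\mu(a,1_{\{T\in I_j\}})}{p_j}+O(\gamma L^3\sigma^2).$$
So $\mathcal I(c)$ changes by $\operatorname{Cov}_\mu(a,c^+-c)+O(\gamma L^3\sigma^2)$. During a downward $S$-sweep we have $H^T=H^-$, and the same holds with $c^-$. By (3.5), each such change is $O(\gamma L/\sqrt n)$.

A $T$-sweep multiplies $H_j^T$ by $1-p_j/p_{\le j}+O(\sigma/K)$, or by the mirror expression. The vector $(c_jp_j/p_{\le j})_j$ has variation $O(1/K)$. So the sweep changes $\mathcal I(c)$ by $O((\mathcal I^*+L^3\sigma^2)/K)$. Since $J\le K$, iteration gives $\mathcal I^*=O(L^3/\sqrt n)$ throughout.

By (3.5) and (3.8), every cycle except the first changes $\mathcal I(c)$ by
$$\gamma\,\zeta\big(A^\circ(c^+-c)^\circ\big)-\gamma\,\zeta\big(A^\circ(c^--c)^\circ\big)+O(\gamma L^{-2}/\sqrt n).$$
At the end, therefore,
$$\mathcal I(c)=J\gamma\,\zeta\big(A^\circ(S)\,(c^+-c^-)^\circ(T)\big)+O(L/\sqrt n). \tag{3.9}$$

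**Step 4.** The final $T$-marginal satisfies $\nu_{\ge1}=\pi_{\ge1}$. Telescoping the ratios $\nu_{>j}/\nu_{\ge j}$ gives
$$\frac{\nu_{K+1}}{\pi_{K+1}}=\prod_{j=1}^K\Big(1+\frac{\pi_jH_j^T}{\pi_{>j}(1+H_j^T)}\Big)=1+\mathcal I(c)+O(L^6\sigma^2),$$
where $c_j=1/p_{>j}$ for $1\le j\le K$. This $c$ has bounded variation, so (3.9) applies by linearity.

Let $h_n=\frac13A^\circ(S)(c^+-c^-)^\circ(T)$. Then $P^0(h_n)=0$, and
$$\sqrt n(\nu_{K+1}-\pi_{K+1})=J\gamma\sqrt n\sum_iw_ih_n(X_i)+O(L). \tag{3.10}$$
The left side is the raked process evaluated at $f$.

Both factors of $h_n$ are bounded, and each changes by at least $1/3$ between $I_0$ and $I_{K+1}$. Thus $\|h_n\|\asymp1$. Set $\lambda_n=J\gamma\|h_n\|\asymp L^2$ and $\bar h_n=h_n/\|h_n\|$.

Given $\mathcal G$, the $h_n(X_i)$ are independent and centered. By Lemma 1 and Chebyshev's inequality we may replace $w_i$ by $Z_i/n$. This yields
$$\frac{\alpha_n^{(N)}(f)}{\lambda_n}=\frac1{\sqrt n}\sum_i\bar h_n(X_i)+o_{\mathbb P}(1),\qquad\frac{\alpha_n^{*(N)}(f)}{\lambda_n}=\frac1{\sqrt n}\sum_iZ_i\bar h_n(X_i)+o_{\mathbb P}(1).$$
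Write $Z_i=1+(Z_i-1)$. Lindeberg's theorem gives the joint limit.

Applied conditionally, it also shows that the bootstrap law of $\alpha_n^{*(N)}(f)/\lambda_n$ is within $o_{\mathbb P}(1)$, in Kolmogorov distance, of $\mathcal N(n^{-1/2}\sum\bar h_n(X_i),1)$. The Kolmogorov distance between $\mathcal N(w,1)$ and $\mathcal N(0,1)$ is $2\Phi(|w|/2)-1$. Theorem 2.1 is proved. $\square$

### 3.4 Decomposition of the raked measures

We return to general $P$, partitions and weights, and discard the local notation of Sections 3.1 to 3.3. Put
$$\tau=\sqrt{N/n},\qquad\varepsilon=N^{1/4}\tau\le L^{-C_0},\qquad\psi(x)=e^x-1-x .$$
We often use $\sqrt N\tau^2=\varepsilon^2$ and $\tau^3=\varepsilon^2/\sqrt n$.

**Moment bounds.** Let $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. Write $Y\prec a$ if there is an absolute constant $C$ such that, for each fixed $D$ and all large $n$, $\|Y\|_{DL}\le L^Ca$. Such bounds are uniform in all deterministic indices and test functions. They are stable under sums, products and maxima of polynomially many variables. They imply $|Y|\le L^{C+1}a$ with probability at least $1-n^{-\theta}$, for any fixed $\theta$ and large $n$.

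We use two standard inequalities.

* *Bernstein's inequality* [15, Theorem 1.6]. Let $Y$ be a sum of independent centered matrices, of dimensions at most $n$ and norms at most $b$. Then $\|Y\|_{op}\prec\sqrt v+b$, where $v=\max(\|\mathbb EYY^t\|_{op},\|\mathbb EY^tY\|_{op})$. This includes scalars.
* *The Efron–Stein moment inequality* [6, Theorem 2]. Let $F$ be a function of independent variables, and let $F^{(i)}$ be its value after redrawing the $i$-th one. Let $\mathbb E'$ integrate over the new draws. For $q\ge2$,
$$\|F-\mathbb EF\|_q\le C\sqrt q\,\Big\|\Big(\sum_i\mathbb E'(F-F^{(i)})^2\Big)^{1/2}\Big\|_q .$$

**Paths.** Let $\mathcal H_k$ be the space of functions constant on the cells of $\mathcal A^{(k)}$. It has the orthonormal basis $e_{kA}=1_A/\sqrt{P(A)}$, and $\|h\|_\infty\le C\|h\|$ on $\mathcal H_k$.

Let $V$ be the space of paths $t=(t_0,\dots,t_N)$ with $t_0=0$ and $\Delta t_k=t_k-t_{k-1}\in\mathcal H_k$. Define
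$$|t|^2=\sum_k\|\Delta t_k\|^2,\qquad\|t\|_V=|t|+\max_k\|t_k\|.$$
Then $\sum_k\|\Delta t_k\|_\infty\le C\sqrt N|t|$. The corresponding dual norms of a linear form $T$ are written $|T|$ and $\|T\|_*$, so that $\|T\|_*\le|T|$.

The linearization of the raking equations is
$$A(s,t)=\sum_kP(\Delta s_k\,t_k).$$
We write $At$ for the form $A(\cdot,t)$, and similarly for other bilinear forms. Part (a) below is the usual energy identity for successive projections.

**Lemma 3.** *(a) $A$ has an inverse $\Gamma$, and $\|\Gamma y\|_V\le8\|y\|_*$.*

*(b) Every form $T$ equals $A(s,\cdot)$ for a unique path $s$, and $\|s\|_V\le8\|T\|_*$.*

*(c) Suppose that $\|W_k\|\le a$ and $\|W_k-W_j\|\le a\sqrt{|k-j|/N}$ for $1\le j,k\le N$. Then*
$$\Big|\sum_kP(\Delta s_kW_k)\Big|\le CN^{1/4}a\|s\|_V .$$

*Proof.* If $s$ is the path $t$ stopped at $k$, then $\|s\|_V\le\|t\|_V$ and
$$2A(s,t)=\|t_k\|^2+\sum_{l\le k}\|\Delta t_l\|^2 .$$
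Hence $\|t\|_V^2\le8\|t\|_V\|At\|_*$, which is (a). Part (b) follows by transposition.

For (c), freeze $W$ on blocks of length $\lceil\sqrt N\rceil$. This costs at most $CaN^{-1/4}\sum\|\Delta s_k\|$. Summation by parts over the blocks leaves $O(\sqrt N)$ terms of size $CaN^{-1/4}\|s\|_V$, and a boundary term of size at most $a\|s\|_V$. $\square$

For a signed measure $m$, let $\mathcal Km=\Gamma(s\mapsto m(s_N))$. This path is characterized by $P(h(\mathcal Km)_k)=m(h)$ for all $k$ and $h\in\mathcal H_k$. For $T$ and $s$ as in (b), put $g_T=s_N$. Then
$$T(\mathcal Km)=m(g_T),\qquad\|g_T\|\le8\|T\|_*,\qquad\|g_T\|_\infty\le C\sqrt N\|T\|_*. \tag{3.11}$$
For $T(t)=P(ft_N)$ we have $g_T=f-\phi f$. To see this, take $\Delta s_k=(I-\Pi_k)\Pi_{k+1}\cdots\Pi_Nf$. Then $f-(s_N-s_{k-1})=\Pi_k\cdots\Pi_Nf$ is orthogonal to $\mathcal H_k$, so $A(s,t)=P(ft_N)$.

**The linear term.** Define
$$\xi=\mu_0-P,\qquad\eta=\mu_0-\pi,\qquad u=-\mathcal K\eta,\qquad\ell_k=\xi+u_kP,\qquad\hat\mu_k=e^{u_k}\mu_0 .$$
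By construction,
$$(P+\ell_k-\pi)(h)=0\quad(h\in\mathcal H_k),\qquad(P+\ell_N-\pi)(f)=\eta(\phi f). \tag{3.12}$$

Both $\xi$ and $\eta$ are sums of independent centered terms. By (3.11) so is $\ell_k(g)$, with summands bounded by $C(\|g\|_\infty+\sqrt N\|g\|)/n$. For deterministic $T$ and $g$ we obtain
$$\begin{aligned}\mathbb ET(u)^2&\le C\|T\|_*^2/n,&T(u)&\prec\|T\|_*/\sqrt n,\\ \mathbb E\ell_k(g)^2&\le C\|g\|^2/n,&\ell_k(g)&\prec\|g\|/\sqrt n+\|g\|_\infty/n.\end{aligned} \tag{3.13}$$

One summand of $T(u)$ is at most $C\sqrt N\|T\|_*/n$. So the bound on $T(u)$ also holds conditionally on one observation, on which $T$ may then depend. The form $t\mapsto t_k(x)$ has norm $O(\sqrt N)$, and $\|u\|_V^2\le64\sum_{k,A}\eta(e_{kA})^2$. Using also Bernstein's bound on exponential moments, we get
$$\|u\|_V\prec\tau,\qquad\max_{k,i}|u_k(X_i)|\prec\tau,\qquad\max_{k,i}e^{|u_k(X_i)|}\prec1. \tag{3.14}$$

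**The bias.** Let $\kappa_{k,x}=g_T$ for $T(t)=t_k(x)$, so that $u_k(x)=-\eta(\kappa_{k,x})$. Put
$$\beta_k(x)=\frac1n\Big(\frac12P(\kappa_{k,x}^2)-\kappa_{k,x}(x)\Big),\qquad\rho_k=\hat\mu_k-P-\ell_k-\beta_kP .$$
The function $\beta_k$ is the same in both experiments, and $\|\beta_k\|_\infty\le C\tau^2$.

**Lemma 4.** *(a) For $k\ge1$, $\mathbb E\rho_k=(c/n+d_k)P$. Here $c\in\{0,1/2\}$ depends only on the experiment, $|d_k|\le C\tau^4$, and $|d_k-d_j|\le C\tau^4\sqrt{|k-j|/N}$.*

*(b) There is a deterministic path $\bar v$, common to both experiments, such that $\|\bar v\|_V\le C\tau^2$ and*
$$\sum_kP\big(\Delta s_k[\bar v_k+\beta_k+\beta_k\bar v_k+\psi(\bar v_k)]\big)=0,\qquad s\in V. \tag{3.15}$$

*Proof.* (a) The density of $\mathbb E\hat\mu_k$ at $x$ is $\mathbb E[Z_1e^{-\eta(\kappa)}|X_1=x]$, with $\kappa=\kappa_{k,x}$. We have $P(\kappa)=(\mathcal KP)_k(x)=1$.

Consider more generally a complex function $\kappa$ with $P(\kappa)=1$, $\|\kappa\|\le C\sqrt N$ and $\|\kappa\|_\infty\le CN$. In the bootstrap experiment, (1.1) gives $\mathbb E[Z(Z-1)|X]=\mathbb E[(Z-1)^2|X]=1$. By independence the expectation equals
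$$\Big(1-\frac{\kappa(x)}n+O(\tau^4)\Big)\Big(1+\frac{P(\kappa^2)}{2n^2}+O\Big(\frac{N^2}{n^3}\Big)\Big)^{n-1}.$$
In the original experiment the same formula holds with $\kappa-1$ in place of $\kappa$. In both cases it equals
$$1+\frac1n\Big(\frac12P(\kappa^2)-\kappa(x)+c\Big)+O(\tau^4).$$

By (3.11), this applies to $\kappa_{j,x}+w(\kappa_{k,x}-\kappa_{j,x})$ for complex $|w|\le2\sqrt{N/|k-j|}$. The remainder is holomorphic in $w$, so Cauchy's estimate bounds $d_k-d_j$ as stated.

(b) We have $\kappa_{k,x}-\kappa_{k-1,x}=\sum_Ae_{kA}(x)g_{kA}$, where $g_{kA}$ represents the form $t\mapsto P(e_{kA}\Delta t_k)$ and $\|g_{kA}\|\le8$. The function
$$x\mapsto P(g\kappa_{k,x})=(\mathcal K(gP))_k(x)$$
has norm at most $8\|g\|$. It follows that $\|\beta_k-\beta_{k-1}\|\le C/n$. By summation by parts, the form $s\mapsto\sum P(\Delta s_k\beta_k)$ has $\|\cdot\|_*$-norm at most $C\tau^2$.

On a ball $\|\bar v\|_V\le C'\tau^2$, the last two terms of (3.15) define a form of norm $O(\sqrt N\tau^4)=o(\tau^2)$. For $C'$ large enough, Lemma 3(a) and Brouwer's theorem give a solution in this ball. $\square$

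### 3.5 Concentration of the remainders

In this section $g$ is deterministic and $|g|\le1$.

**Lemma 5.** *Let $\delta\le N^{-1/2}$. Then*
$$\sup_{\|t\|_V\le1}\mathbb P_n(t_k^2)\prec1,\qquad\sup_{\|t\|_V\le1}|\ell_k(gt_k)|\prec\tau,$$
$$\sup_{\|t\|_V\le1}|(\hat\mu_k-P-\ell_k)(gt_k)|\prec\tau^2,\qquad\sup_{\|t\|_V\le\delta}|(\hat\mu_k-P)(g\psi(t_k))|\prec\tau\delta^2 .$$

*Proof.* Equip $V$ with the Euclidean norm $(|t|^2+\|t_k\|^2)^{1/2}\le\|t\|_V$. Then $t_k(x)=\langle t,a_x\rangle$, where $a_x$ has squared norm at most $CN$ and $\mathbb E(a_X\otimes a_X)\le I$. The matrix Bernstein inequality gives
$$\sup_{\|t\|_V,\|t'\|_V\le1}|\xi(gt_kt_k')|\prec\tau,$$
and the same with $\mathbb P_n-P$ in place of $\xi$. The first three bounds follow from this, from (3.14), and from the identity
$$\hat\mu_k-P-\ell_k=\psi(u_k)\mu_0+u_k\xi .$$

For the last bound, the contribution of $(e^{u_k}-1)\mu_0$ is $\prec\tau\delta^2$. We treat $\xi(g\psi(t_k))$ by the chaining argument of Rudelson and Vershynin [14].

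Symmetrize and condition on the observations. Here $\|t_k\|_\infty\le C$, and $|\psi(a)-\psi(b)|\le C(|a|+|b|)|a-b|$ on bounded sets. So the Rademacher process is subgaussian for the metric $C\Sigma\delta n^{-1/2}d$, where
$$\Sigma^2=\sup_{\|t\|_V\le1}\mathbb P_n(t_k^2)\prec1,\qquad d(t,t')=\max_i|\langle t-t',a_{X_i}\rangle|.$$

The dual Sudakov inequality [9, Section 3.3] bounds the entropy at scale $r$ of the Euclidean unit ball, in any seminorm, by $Cw^2/r^2$. Here $w$ is the mean seminorm of a standard Gaussian vector. The entropy of our index set for $d$ is therefore at most $C\delta^2NL/r^2$. For $r\le\delta$ we use the volume bound $CN\log(C\sqrt N\delta/r)$ instead.

The diameter is at most $C\sqrt N\delta$, so Dudley's integral for $d$ is at most $C\delta\sqrt NL^{3/2}$. This gives the claim. $\square$

The main random perturbation of $A$ is
$$M(s,t)=\sum_k\ell_k(\Delta s_kt_k).$$
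Lemma 5 gives
$$\sup_{\|t\|_V\le1}|Mt|\prec\sqrt N\tau. \tag{3.16}$$
This bound is large once $N\gg\sqrt n$. The next lemma shows that $M$ is much smaller when the roles of the two norms are exchanged, so that two successive applications of $M\Gamma$ contract.

**Lemma 6.** *(a) $\sup_{|y|\le1}\|M\Gamma y\|_*\prec\tau$.*

*(b) For deterministic $s$ with $\|s\|_V\le1$, $\ \sup_{\|t\|_V\le1}\big|\sum_k\ell_k(g\Delta s_kt_k)\big|\prec\varepsilon$.*

*Proof.* With $f_l=g(s_N-s_{l-1})$, summation by parts gives
$$\sum_k\ell_k(g\Delta s_kt_k)=\sum_l\ell_l(f_l\Delta t_l)+\sum_lP(\Delta u_lf_lt_{l-1}). \tag{3.17}$$

(a) Take $g=1$ and use the Euclidean norm
$$|s|_H^2=|s|^2+N^{-1}\sum_l\|f_l\|^2\le4\|s\|_V^2 .$$
For the norms $|s|_H$ and $|y|$, the form $(s,y)\mapsto M(s,\Gamma y)$ is a sum of independent centered matrices of norm at most $CN/n$. We bound its two variances.

For fixed $y$ with $|y|\le1$ and $t=\Gamma y$, (3.13) gives
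$$\mathbb E|Mt|^2=\sum_{k,A}\mathbb E\ell_k(e_{kA}t_k)^2\le C\tau^2 .$$

Now fix $s$. Let $(y^j)$ be an orthonormal basis for $|\cdot|$, and let $t^j=\Gamma y^j$. By Lemma 3(a), every form $T$ satisfies
$$\sum_jT(t^j)^2\le64\|T\|_*^2 . \tag{3.18}$$
By (3.18), the first sum in (3.17) contributes to $\sum_j\mathbb EM(s,t^j)^2$ at most
$$C\sum_{l,A}\mathbb E\ell_l(f_le_{lA})^2\le\frac Cn\sum_l\|f_l\|^2 .$$
For the second sum, apply first (3.13) and then (3.18). Its contribution is at most
$$\frac Cn\sum_{l,A}\sum_jP(e_{lA}f_lt^j_{l-1})^2\le\frac Cn\sum_l\|f_l\|^2 .$$
Both contributions are at most $C\tau^2|s|_H^2$. The matrix Bernstein inequality proves (a).

(b) The first sum in (3.17) is at most $|t|(\sum_{l,A}\ell_l(f_le_{lA})^2)^{1/2}$, and the last factor is $\prec\tau$.

The second sum equals $\sum_kP(\Delta t_k(W_N-W_k))$, where $W_k=\sum_{l\le k}f_l\Delta u_l$. By (3.13),
$$(W_k-W_j)(x)\prec\Big(\frac1n\sum_{j<l\le k}f_l(x)^2\Big)^{1/2}. \tag{3.19}$$
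Minkowski's inequality gives $\|W_k-W_j\|\prec\tau\sqrt{(k-j)/N}$. Now apply Lemma 3(c). $\square$

**Lemma 7.** *For deterministic $s$ with $\|s\|_V\le1$,*
$$\rho_k(g)\prec\tau/\sqrt n,\qquad\sum_k\rho_k(g\Delta s_k)\prec\varepsilon/\sqrt n .$$

*Proof.* By Lemmas 4(a) and 3(c), the expectations are $O(1/n+\tau^4)$ and $O(1/n+N^{1/4}\tau^4)$. These are within the stated bounds. It remains to control the fluctuations of
$$F=\sum_k\big[\mu_0(g_k(e^{u_k}-1))-P(g_ku_k)\big].$$
In the first case one $g_k$ equals $g$ and the others vanish. In the second case $g_k=g\Delta s_k$. The sum $G=\sum\|g_k\|_\infty$ is at most $1$ and $C\sqrt N$ respectively.

Redraw observation $i$, and denote the changes in $\mu_0,\eta,u$ by $\dot\mu,\dot\eta,\dot u$. The first two are carried by the old and new points and have total variation $O(1/n)$. Hence $\|\dot u\|_V\le C\sqrt N/n$ and $\|\dot u_k\|_\infty\le C\tau^2$.

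Put $W=\sum g_ku_k$ and $T(t)=\sum(\hat\mu_k-P)(g_kt_k)$. By (3.11),
$$F^{(i)}-F=\dot\mu(W)-\dot\eta(g_T)+\sum_k\Big[\dot\mu\big(g_k(\dot u_k+\psi(u_k+\dot u_k))\big)+\hat\mu_k(g_k\psi(\dot u_k))\Big].$$
The last sum is $\prec G\tau^2/n$, by Lemma 5 and by (3.14) for the two samples. The squares of the first two terms, summed over $i$ and integrated by $\mathbb E'$, are at most
$$Cn^{-1}(P+\mathbb P_n)(W^2+g_T^2).$$

We have $(P+\mathbb P_n)(W^2)\prec\tau^2$. In the first case this follows from (3.14). In the second case $W=W_N$. We use (3.19), also conditionally at $x=X_i$, together with $\mathbb P_n(f_l^2)\prec1$.

The function $g_T$ is the endpoint of a path of norm at most $8\|T\|_*$. So Lemma 5 bounds $(P+\mathbb P_n)(g_T^2)$ by $\|T\|_*^2$ times a factor $\prec1$. In the first case $\|T\|_*\prec\tau$, by Lemma 5. In the second case $\|T\|_*\prec\varepsilon+\sqrt N\tau^2\le2\varepsilon$, by Lemmas 5 and 6(b). The Efron–Stein moment inequality concludes the proof. $\square$

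### 3.6 Proof of Theorem 2.2

Step 1 constructs the raking sequence in the form $e^{\bar v_k+z_k}\hat\mu_k$. Step 2 shows that $z$ is negligible against deterministic tests. Step 3 evaluates the last measure of the sequence.

**Step 1.** Suppose that $\pi$ charges every cell and that $v\in V$ solves
$$\sum_k(e^{v_k}\hat\mu_k-\pi)(\Delta s_k)=0,\qquad s\in V. \tag{3.20}$$
Then $\mu_k=e^{v_k}\hat\mu_k$ agrees with $\pi$ on $\mathcal A^{(k)}$, and its density with respect to $\mu_{k-1}$ is positive and constant on each cell. So $(\mu_k)$ is the raking sequence. In particular, $v$ is unique.

Write $v=\bar v+z$ and $\omega_k=\psi(v_k)-\psi(\bar v_k)$. By (3.12) and (3.15), equation (3.20) becomes
$$Az+Mz+\mathcal R(v)=0, \tag{3.21}$$
where
$$\begin{aligned}\mathcal R(v)(s)=\sum_k\Big[&\rho_k(\Delta s_k)+\ell_k(\Delta s_k\bar v_k)+\rho_k(\Delta s_kv_k)\\&+(\hat\mu_k-P)(\Delta s_k\psi(v_k))+P(\Delta s_k\beta_kz_k)+P(\Delta s_k\omega_k)\Big].\end{aligned}$$
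Apply (3.13) and Lemmas 5 and 7 to each basis function $e_{kA}$. For $\tau^2\le\delta\le N^{-1/2}$ this gives
$$\sup_{\|v\|_V\le\delta}|\mathcal R(v)|\prec\tau^2+\sqrt N\delta^2,$$
with a power of $L$ that does not depend on $\delta$.

Let $\Lambda=L^{C_1}$ for a large absolute constant $C_1$. Put $\delta=20\Lambda\tau^2$ and take $C_0\ge4C_1$. Then $\sqrt N\delta=o(1)$ and $\sqrt N\delta^2\le\tau^2$. Let $\Omega$ be the event on which $\pi$ charges every cell and, for all $t$ and $y$,
$$\sup_{\|v\|_V\le\delta}|\mathcal R(v)|\le\Lambda\tau^2,\qquad|Mt|\le\Lambda\sqrt N\tau\|t\|_V,\qquad\|M\Gamma y\|_*\le\Lambda\tau|y| .$$
By (2.1), (3.16) and Lemma 6(a), $\mathbb P(\Omega^c)$ decays faster than every power of $n$.

On $\Omega$ we look for a solution of the form
$$z=\Gamma y-\Gamma M\Gamma y,\qquad|y|\le2\Lambda\tau^2. \tag{3.22}$$
For such $y$ we have $\|v\|_V\le\delta$, and (3.21) reads
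$$y=M\Gamma M\Gamma y-\mathcal R(v).$$
Since $|M\Gamma M\Gamma y|\le8\Lambda^2\varepsilon^2|y|\le\Lambda\tau^2$, the right side maps the ball in (3.22) continuously into itself. Brouwer's theorem gives a solution.

**Step 2.** Fix $q=DL$ and set
$$R=\sup_{\|T\|_*\le1}\|1_\Omega T(z)\|_q,\qquad R'=\sup_{k,\ \|g\|\le1}\|1_\Omega P(g\omega_k)\|_q,$$
where $T$ and $g$ are deterministic. Both numbers are finite. We show that
$$R+R'\le C\sqrt N\delta\,(R+R')+L^C\varepsilon/\sqrt n . \tag{3.23}$$

The increments of $\omega$ are
$$\Delta\omega_l=(z_{l-1}+\omega_{l-1})\Delta v_l+(e^{\bar v_{l-1}}-1)\Delta z_l+O(\|\Delta v_l\|^2+\|\Delta\bar v_l\|^2).$$
Let $f_l$ be deterministic with $\|f_l\|\le2$, and consider $\sum_lP(f_l\Delta\omega_l)$. By the Cauchy–Schwarz inequality, the first term contributes at most
$$\delta\Big(\sum_{l,A}P\big(f_le_{lA}(z_{l-1}+\omega_{l-1})\big)^2\Big)^{1/2}.$$
The second contributes a deterministic form in $z$, of norm at most $C\sqrt N\tau^2$. The third contributes $O(\delta^2)$. Hence
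$$\Big\|1_\Omega\sum_lP(f_l\Delta\omega_l)\Big\|_q\le C\sqrt N\delta(R+R')+C\delta^2. \tag{3.24}$$
Taking $f_l=g1_{\{l\le k\}}$ bounds $R'$.

By Lemma 3(b) and (3.21), to bound $R$ it suffices to bound $M(s,z)+\mathcal R(v)(s)$ on $\Omega$, for deterministic $s$ with $\|s\|_V\le1$. Apply Lemma 6(a) to the first term of (3.22), and Lemma 6(b) to the second, whose norm is $O(\Lambda^2\tau^3)$. This gives $M(s,z)\prec\tau^3$. The six terms of $\mathcal R(v)(s)$ are handled in order.

1. The first is $\prec\varepsilon/\sqrt n$, by Lemma 7.
2. The second is $\prec\sqrt N\tau^2/\sqrt n$, by (3.13).
3. The third equals $\sum_{l,A}P(e_{lA}\Delta v_l)\sum_{k\ge l}\rho_k(e_{lA}\Delta s_k)$. By Lemma 7 it is $\prec\sqrt N\delta\,\varepsilon/\sqrt n$.
4. The fourth is $\prec\sqrt N\tau\delta^2\le\tau^3$, by Lemma 5.
5. The fifth is a deterministic form in $z$, of norm at most $C\sqrt N\tau^2$.
6. The sixth is bounded by (3.24), with $f_l=s_N-s_{l-1}$.

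Since $\delta^2\le\tau^3=\varepsilon^2/\sqrt n$, this proves (3.23). As $\sqrt N\delta=o(1)$, every deterministic $T$ satisfies
$$1_\Omega T(z)\prec\|T\|_*\,\varepsilon/\sqrt n . \tag{3.25}$$

**Step 3.** Put $B_n=\sqrt n(\beta_N+\bar v_N)$, so that $\|B_n\|\le C(p)N/\sqrt n$. Let $|f|\le1$. On $\Omega$, Lemma 5 gives, up to a remainder $\prec\tau^3$,
$$\mu_N(f)=\hat\mu_N(f)+P(fv_N)=(P+\ell_N)(f)+\frac{P(B_nf)}{\sqrt n}+\rho_N(f)+P(fz_N).$$
By (3.12), Lemma 7 and (3.25),
$$1_\Omega\Big(\sqrt n(\mu_N-\pi)(f)-P(B_nf)-\sqrt n\,\eta(\phi f)\Big)\prec\varepsilon . \tag{3.26}$$
This bound holds simultaneously on a $1/n$-net $\mathcal F_0\subset\mathcal F$ for $\|\cdot\|$, since the net has polynomial size.

The class $\{|f-f'|:\ f,f'\in\mathcal F,\ \|f-f'\|\le1/n\}$ is bounded and of VC type. Apply Talagrand's inequality and the VC moment bound [5, (4.1) and (4.2)] with variance bound $L^2/n$. They show that $\mathbb P_n|f-f'|\le L^2/n$ throughout this class, with probability at least $1-n^{-\theta-1}$.

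On $\Omega$ we have $\mu_N\le C\max_ie^{u_N(X_i)}\,\mathbb P_n$. Also $\eta(\phi g)=\eta(g)+P(gu_N)$. By (3.14), replacing $f$ by its nearest point in $\mathcal F_0$ therefore changes the left side of (3.26) by at most $L^C/\sqrt n\le L^C\varepsilon$, outside an event of probability $O(n^{-\theta-1})$.

Finally $P(\phi f)=0$, so $\sqrt n\,\eta(\phi f)$ is the sum that appears in the theorem for each experiment. Taking $C_0$ large enough completes the proof. $\square$

### 3.7 Proof of Corollary 1

Apply Theorem 2.2 with a larger $\theta$ and take a union bound over the replicates. It then suffices to couple the linear processes $Y_j(f)=\sqrt n\,\eta_j(\phi f)$, where $j=0$ is the original experiment. All exceptional probabilities below can be made smaller than any fixed power of $n$.

**Step 1.** For $f,f'\in\mathcal F_0$, Bernstein's inequality and (3.13) give
$$Y_j(f-f')\prec\|f-f'\|+n^{-1/2}.$$
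Let $a=\min(1/2,1/(30\nu_0))$, and choose an $n^{-a}$-net $\mathcal F_1\subset\mathcal F_0$ of size $d\le Cn^{1/30}$. By Step 3 above, discretizing $Y_j$ on $\mathcal F_1$ costs at most $L^Cn^{-a}$. The same holds for $\mathbb G^{(N)}$, by Dudley's and Borell's inequalities, because $\phi$ is a contraction.

**Step 2.** We use Zaitsev's coupling as stated in [5, (1.1)]. A sum of independent centered vectors in $\mathbb R^d$, each of norm at most $b$, can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $Cd^2\exp(-cx/(d^2b))$.

Here $b\le C\sqrt d\,\tau$ by (3.11), and $\tau\le n^{-1/6}$. So the error is at most $L^2n^{-1/12}$. Apply this to $Y_0$. Apply it also to each $Y_j$, $j\ge1$, conditionally on the sample and with independent randomizations.

For $j\ge1$ the conditional covariance $\hat\Sigma$ has entries $\mathbb P_n(\phi f\,\phi f')$. They differ from the entries $P(\phi f\,\phi f')$ of $\Sigma$ by $\prec\tau$, by Bernstein's inequality. Represent the Gaussian vector as $\hat\Sigma^{1/2}\gamma_j$, with $\gamma_j$ standard normal given the sample. Since
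$$\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_{op}\le\|\hat\Sigma-\Sigma\|_{op}^{1/2},$$
replacing it by $\Sigma^{1/2}\gamma_j$ costs at most $L^Cd\sqrt\tau=O(L^Cn^{-1/20})$.

Extend each Gaussian vector to a copy of $\mathbb G^{(N)}$, using further independent randomizations. Given the sample, these processes are independent, and those with $j\ge1$ have a fixed law. Hence they are mutually independent. This proves the coupling for any $c<\min(a,1/20)$.

For the last assertion, apply the coupling with one replicate and exponent $\theta+1$. By Markov's inequality, its conditional failure probability is at most $1/n$ outside an event of probability $n^{-\theta}$. Outside that event, both expectations of $\Psi$ lie within $w_n+2/n$ of $\mathbb E\Psi(P(B_n\,\cdot)+\mathbb G^{(N)})$. $\square$
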